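\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ph}{\varphi}
\newcommand{\mb}{\overline{\mu}}
\newcommand{\Kb}{\overline{K}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\title{Convergence of Adaptive Biasing Potential methods\\ with unbounded reaction coordinates}
\author{Claude}
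\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the Adaptive Biasing Potential method for the overdamped Langevin dynamics. It estimates a Gibbs distribution $\mu_\beta\propto e^{-\beta V}$ by the weighted occupation measure $\mb_t$ of a self-interacting diffusion. Bena\"im and Br\'ehier proved that $\mb_t\to\mu_\beta$ when the reaction coordinate takes values in a compact manifold and the smoothing kernel is positive, so that the bias is uniformly bounded. They left the non-compact case open.

We prove almost sure convergence without either hypothesis, and without modifying the algorithm. The potential grows at least like $|x|^\alpha$ with $\alpha>1$, and the kernel may be Gaussian or compactly supported. A condition on the tails of the initial measure, which can always be met, is needed for some kernels. We also determine the exact size of the error, through a law of the iterated logarithm and a central limit theorem. The exponent $1$ is sharp: for $V=(1+|x|^2)^{\alpha/2}$, the reaction coordinate $x_1$, a Gaussian kernel and a compactly supported initial measure, the method is consistent with probability one if $\alpha>1$, and with probability zero if $\alpha\le1$.

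The main argument is a monotonicity property, which shows that the bias varies only by a power of $\log t$, in total, up to time $t$. It is combined with estimates for a Poisson equation which are polynomial, rather than exponential, in the size of the bias.
\end{abstract}

\section{Introduction}

Many quantities of interest in molecular simulation are averages $\mu_\beta(\ph)=\int\ph\,d\mu_\beta$ against a Gibbs distribution
\[
\mu_\beta(dx)=Z(\beta)^{-1}\exp\bigl(-\beta V(x)\bigr)\,dx .
\]
Here the state space is $E=\R^{d_1}\times\T^{d-d_1}$, with $\T=\R/\Z$, $d\ge2$ and $0\le d_1\le d$. Such averages can be estimated along a trajectory of $dX^0_t=-\nabla V(X^0_t)dt+\sqrt{2\beta^{-1}}dW_t$, but this process is trapped for long times in the wells of $V$. Adaptive biasing methods fill the wells during the simulation, in the direction of a \emph{reaction coordinate} $\xi:E\to\M$; see~\cite{LRS} for an account.

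We consider the Adaptive Biasing Potential (ABP) method, which originates in~\cite{Marsili,Dickson}. Let $\M=\R^{m_1}\times\T^{m-m_1}$, and let $\xi$ be smooth with bounded first derivative. Given a kernel $K:\M\times\M\to[0,\infty)$, a point $X_0\in E$ and a probability distribution $\mb_0\in\mathcal P(E)$, the method is the system
\begin{equation}\label{eq:ABP}
\begin{cases}
dX_t=-\nabla\bigl(V-A_t\circ\xi\bigr)(X_t)\,dt+\sqrt{2\beta^{-1}}\,dW_t,\\[3pt]
\mb_t=\dfrac{\mb_0+\int_0^t\delta_{X_r}\,d\theta(r)}{1+\theta(t)},\qquad
\theta(t)=\displaystyle\int_0^t\exp\bigl(-\beta A_r\circ\xi(X_r)\bigr)\,dr,\\[10pt]
\exp\bigl(-\beta A_t(z)\bigr)=\displaystyle\int_E K\bigl(z,\xi(y)\bigr)\,\mb_t(dy).
\end{cases}
\end{equation}
The set $\mathcal P(E)$ carries the topology of weak convergence. We write $A_\infty$ for the function obtained by putting $\mu_\beta$ in place of $\mb_t$ in the last line.

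Bena\"im and Br\'ehier~\cite[Theorem~1.1]{BB16} showed that $\mb_t\to\mu_\beta$ almost surely when $E=\T^d$, $\M=\T^m$ and $K>0$, by the ODE method for self-interacting diffusions~\cite{BLR}. In~\cite{BB19} they treated non-compact state spaces, kinetic dynamics and SPDEs, and computed the asymptotic mean-square error. Both works rest on a bound for $A_t$ and its derivatives which is uniform in space and time, and which comes from the compactness of $\M$ and the positivity of $K$. The case $\M=\R^m$ is raised and left open in~\cite[Section~2.1.2]{BB19}. The related single-trajectory results that we know of concern finitely many strata~\cite{FJLS} or a torus~\cite{BBM,ELM}. For mean-field schemes, the usual proposal for an unbounded reaction coordinate is to add a confining potential to the algorithm~\cite[Remark~1]{LLM}. Self-interacting diffusions on $\R^d$ are studied in~\cite{Kurtzmann}, for an interaction which is linear in the unweighted occupation measure.

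In this work we treat~\eqref{eq:ABP} as it stands, with $\M$ possibly unbounded and $K$ possibly vanishing. For $x\in E$, let $\hat x=(x_1,\dots,x_{d_1},0,\dots,0)\in\R^d$ and $\jb{x}=(1+|\hat x|^2)^{1/2}$. The assumptions involve three exponents $\alpha>1$, $\gamma\ge0$ and $\kappa\ge0$, and constants $c,C>0$, $p\ge1$.
\begin{itemize}
\item[(H1)] $V$ is smooth, $\hat x\cdot\nabla V(x)\ge c\jb{x}^\alpha-C$ and $|\nabla V(x)|\le C\jb{x}^p$.
\item[(H2)] $K=K(z,\zeta)$ is smooth; $K$, $\nabla_zK$ and $\nabla_z^2K$ are bounded; $\inf_zK(z,z)>0$; and $|\nabla_zK|\le CK(1+|\log K|)^\gamma$ on $\{K>0\}$.
\item[(H3)] The initial bias, defined from $\mb_0$ by~\eqref{eq:ABP}, satisfies $A_0\circ\xi(x)\le C\jb{x}^\kappa$.
\end{itemize}
A kernel on $\R^m$ is called \emph{Gaussian} if it is a positive multiple of $\exp(-|z-\zeta|^2/2\epsilon^2)$ for some $\epsilon>0$. In that case (H2) and (H3) hold for every $\mb_0$, with $\gamma=1/2$ and $\kappa=2$. For a bounded Borel function $\ph$, define $\sigma(\ph)\ge0$ by
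\begin{equation}\label{eq:sigma}
\sigma^2(\ph)=2\sup_{h\in\mathcal C_c^\infty(E)}\int_E\Bigl(2\bigl(\ph-\mu_\beta(\ph)\bigr)h-\beta^{-1}e^{\beta A_\infty\circ\xi}|\nabla h|^2\Bigr)d\mu_\beta .
\end{equation}

The main theorem gives both the convergence and its exact rate.

\begin{theorem}\label{th:main}
Assume {\rm(H1)--(H3)} and one of the following conditions:
\begin{itemize}
\item[\rm(a)] $\gamma\kappa<\alpha-1$;
\item[\rm(b)] $d_1\ge1$, $\M=\R$, $\xi(x)=x_1$ and $K$ is Gaussian ($\mb_0$ is then arbitrary).
\end{itemize}
Then~\eqref{eq:ABP} has a unique global strong solution, and almost surely
\[
\mb_t\underset{t\to\infty}{\longrightarrow}\mu_\beta\quad\text{in }\mathcal P(E).
\]
There is a constant $C$ such that, almost surely, $t(\log t)^{-C}\le\theta(t)\le Ct$ for all large $t$. For every bounded Borel function $\ph$, the number $\sigma(\ph)$ is finite, and
\begin{gather}
\limsup_{t\to\infty}\ \pm\sqrt{\frac{\theta(t)}{2\log\log\theta(t)}}\,\bigl(\mb_t(\ph)-\mu_\beta(\ph)\bigr)=\sigma(\ph)\quad\text{almost surely},\label{eq:LIL}\\
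\sqrt s\,\bigl(\mb_{\theta^{-1}(s)}(\ph)-\mu_\beta(\ph)\bigr)\underset{s\to\infty}{\longrightarrow}\mathcal N\bigl(0,\sigma^2(\ph)\bigr)\quad\text{in distribution}.\label{eq:CLT}
\end{gather}
\end{theorem}

The setting of~\cite{BB16} falls under (a), with $d_1=0$ and $\gamma=\kappa=0$. For any $V$ and $K$ satisfying (H1) and (H2), and any $\xi$, condition (a) holds as soon as $\mb_0$ has polynomial tails; see Section~\ref{sec:FE}.

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{th:main}, almost surely $A_t\circ\xi\to A_\infty\circ\xi$ in $\mathcal C^1$ on compact sets, and $\Lambda=\mu_\beta(e^{\beta A_\infty\circ\xi})$ is finite. Suppose in addition that $E$ is compact, or that {\rm(a)} holds and, for some non-empty open set $U\subset E$,
\begin{equation}\label{eq:tail}
K\bigl(\xi(x),\xi(y)\bigr)\ge\exp\bigl(-C\jb{x}^\kappa\bigr),\qquad x\in E,\ y\in U.
\end{equation}
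Then $t/\theta(t)\to\Lambda$ almost surely, and $\sqrt t\,(\mb_t(\ph)-\mu_\beta(\ph))$ converges in distribution to $\mathcal N(0,\Lambda\sigma^2(\ph))$.
\end{corollary}

Some assumption like $\alpha>1$ is necessary: when the force is bounded, the method can fail.

\begin{theorem}\label{th:fail}
Let $d_1\ge1$, $\M=\R$, $\xi(x)=x_1$ and $K(z,\zeta)=g(z-\zeta)$. Assume {\rm(H2)} and {\rm(H3)} with $\gamma\kappa\le1$. Let $V$ be smooth, with $\nabla V$ bounded and $e^{-\beta V}$ integrable, and suppose that
\[
\int_\R e^{\lambda|z|}e^{-\beta A_0(z)}\,dz<\infty\qquad\text{for some }\lambda>\beta\|\partial_1V\|_\infty .
\]
Then~\eqref{eq:ABP} has a unique global strong solution. Almost surely, $\theta$ is bounded and $\mb_t$ converges in total variation to a limit different from $\mu_\beta$.
\end{theorem}

The two theorems together give a sharp threshold.

\begin{corollary}\label{cor:threshold}
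Let $E=\R^d$, $V(x)=\jb{x}^\alpha$ with $\alpha>0$, and $\xi(x)=x_1$. Let $K$ be Gaussian and $\mb_0$ compactly supported. For every temperature and every kernel width,
\[
\PP\bigl(\mb_t\to\mu_\beta\bigr)=\begin{cases}1&\text{if }\alpha>1,\\0&\text{if }\alpha\le1.\end{cases}
\]
\end{corollary}

Section~\ref{sec:FE} discusses the assumptions and the ideas of the proof. Theorem~\ref{th:main} and Corollary~\ref{cor:main} are proved in Section~\ref{sec:proof}, and Theorem~\ref{th:fail} in Section~\ref{sec:fail}.

Some questions are not settled here. We do not know whether the method is consistent for a Gaussian kernel when $m\ge2$, $1<\alpha\le2$ and $\mb_0$ is compactly supported. Outside the cases of Corollary~\ref{cor:main}, we determine $\theta(t)$ only up to a power of $\log t$. Finally, the proof uses reversibility and ellipticity, so it does not cover the kinetic and infinite-dimensional dynamics of~\cite{BB19}.

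\section{Free energy, kernels and initial conditions in the ABP dynamics}\label{sec:FE}

This section explains why the unbounded case is different, which algorithms satisfy the assumptions, and what replaces the uniform bound on the bias.

Suppose that the image of $\mu_\beta$ by $\xi$ has a density $e^{-\beta A_\star}$; the function $A_\star$ is the free energy. Then $e^{-\beta A_\infty(z)}=\int K(z,\zeta)e^{-\beta A_\star(\zeta)}d\zeta$. For the usual kernels on $\R^m$, the function $A_\infty$ tends to $+\infty$ at infinity, so no uniform bound on $A_t$ can hold. In fact the bias is meant to cancel the confinement in the direction of $\xi$, and it may overshoot. For instance, let $V(x)=|x|^2/2$, $\xi(x)=x_1$, $\mb_0=\delta_0$, and let $K$ be Gaussian with $\beta\epsilon^2<1$. At every finite time $A_t(z)\sim z^2/(2\beta\epsilon^2)$ as $|z|\to\infty$. The biased potential $V-A_t\circ\xi$ is then unbounded below, and the dynamics frozen at time $t$ is transient. Theorem~\ref{th:main}(b) shows that the adaptive dynamics is nevertheless consistent.

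Here are the main examples. In each of them, $V$ is any potential satisfying (H1).
\begin{enumerate}
\item \emph{Kernels with $|\nabla_zK|\le CK$}, that is, $\gamma=0$. These include positive kernels on a torus, Student kernels and $\exp(-(1+|z-\zeta|^2/\epsilon^2)^{1/2})$. One has $K(z,\zeta)\ge c\,e^{-C\operatorname{dist}(z,\zeta)}$. Hence (H3), (a) and~\eqref{eq:tail} hold with $\kappa=1$, for all $\xi$ and $\mb_0$.
\item \emph{Gaussian kernels.} If $\alpha>2$, then (a) and~\eqref{eq:tail} hold with $\kappa=2$, for all $\xi$ and $\mb_0$. If $\xi(x)=x_1$, case (b) covers all $\alpha>1$ and all $\mb_0$.
\item \emph{Any kernel satisfying {\rm(H2)}, with a heavy-tailed initial measure.} This includes Gaussian kernels, and the compactly supported kernel equal to $\exp(-1/(1-|z-\zeta|^2/\epsilon^2))$ for $|z-\zeta|<\epsilon$, which has $\gamma=2$. If $\mb_0(dx)\ge c\jb{x}^{-q}dx$ for some $q$, then $A_0\circ\xi\le C+C\log\jb{x}$. So (H3) holds for every $\kappa>0$, and (a) holds for all $\xi$ and all $\alpha>1$.
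\end{enumerate}
In the third example, $\mb_0$ has the vanishing weight $1/(1+\theta(t))$. It plays the role of the defensive density used by Delyon and Portier~\cite{DP} for adaptive importance sampling with conditionally independent draws. The strict inequality in (a) cannot be relaxed in general. Indeed, Theorem~\ref{th:fail} applies to $V=\jb{x}$, $\mb_0=\delta_0$ and the last kernel of the first example with $\beta\epsilon<1$, and there $\gamma\kappa=\alpha-1=0$.

Two structural facts drive the proof. Write $\rho_t=e^{-\beta A_t\circ\xi}$. The first fact is that $(1+\theta(t))\rho_t(x)$ is \emph{nondecreasing} in $t$. The total variation in time of its logarithm is therefore its net increase, which is at most a power of $\log t$ on the region explored by the process. The second fact builds on the observation of~\cite{BB16} that, in the time variable $s=\theta(t)$, the dynamics with a frozen bias leaves $\mu_\beta$ invariant. Its Dirichlet form is $\beta^{-1}\int|\nabla h|^2\rho^{-1}d\mu_\beta$. Since $\rho\le\sup K$, this form dominates a fixed multiple of the unbiased one, \emph{however small $\rho$ is}. Note also that~\eqref{eq:sigma} is the usual variational expression of the asymptotic variance for this form, with the bias frozen at $A_\infty$.

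We feed these facts into a martingale decomposition based on a Poisson equation, which replaces the ODE method. This decomposition is standard for adaptive Markov chains~\cite{AM,LV}, including with ergodicity constants that deteriorate in time~\cite{SV}. Poisson equations are also the main tool of~\cite{BB19,ELM}.

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

We first confine the process to a box of polylogarithmic size. On this box, we bound the total amount of adaptation and the solutions of the Poisson equation. We then approximate the error by a martingale.

Replacing $(X_t,V,K)$ by $(X_{\beta t},\beta V,\beta K)$ preserves the assumptions and reduces all statements to the case $\beta=1$. We also add a constant to $V$ so that $\mu:=\mu_\beta=e^{-V}dx$. The letters $c,C$ denote positive deterministic constants, which may change from line to line and never depend on $t$, $n$ or $j$. The filtration of $W$ is $(\mathcal F_t)$.

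\subsection{A priori properties of the dynamics}\label{sec:apriori}

This subsection does not use (H1). Let $k(x,y)=K(\xi(x),\xi(y))$, $\Kb=\sup K$, and
\begin{equation}\label{eq:u}
\rho_t=\int k(\cdot,y)\,\mb_t(dy),\qquad u_t=(1+\theta(t))\rho_t=\rho_0+\int_0^tk(\cdot,X_r)\,d\theta(r).
\end{equation}
Then
\[
dX_t=-\nabla(V+\log\rho_t)(X_t)\,dt+\sqrt2\,dW_t,\qquad\theta'(t)=\rho_t(X_t),\qquad 0<\frac{\rho_0}{1+\Kb t}\le\rho_t\le\Kb .
\]
By (H2), and because $\xi$ is Lipschitz, there is $r_0\in(0,1/2)$ such that
\begin{equation}\label{eq:diag}
k(x,y)\ge c\qquad\text{whenever }\operatorname{dist}(x,y)\le r_0 .
\end{equation}

The slope of the bias is controlled by its size. For Gaussian kernels, this is an estimate of the type proved by Hamilton~\cite{Hamilton} for the heat equation.

\begin{lemma}\label{lem:grad}
Let $\nu$ be a finite measure on $E$, let $v=\int k(\cdot,y)\nu(dy)$, and let $\eta\in(0,1]$. Then
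\begin{equation}\label{eq:grad1}
|\nabla v|\le C(1+|\log\eta|)^\gamma\bigl(v+\eta\,\nu(E)\bigr),
\end{equation}
with $C$ independent of $\nu$ and $\eta$. Consequently,
\begin{equation}\label{eq:grad2}
|\nabla\log\rho_t(x)|\le C\bigl(1+|\log\rho_t(x)|\bigr)^\gamma\le C\bigl(\log(2+t)+\jb{x}^\kappa\bigr)^\gamma .
\end{equation}
\end{lemma}

\begin{proof}
If $k\ge\eta$, then $1+|\log k|\le C(1+|\log\eta|)$, since $k\le\Kb$. If $0<k<\eta$, then $1+|\log k|\le(1+|\log\eta|)(1+\log(\eta/k))$, and $k(1+\log(\eta/k))^\gamma\le C\eta$. Where $k=0$, its gradient vanishes. So (H2) gives $|\nabla_xk|\le C(1+|\log\eta|)^\gamma(k+\eta)$ everywhere, and~\eqref{eq:grad1} follows by integration. For~\eqref{eq:grad2}, take $\nu=\mb_t$ and $\eta=\min(1,\rho_t(x))$, and use (H3).
\end{proof}

Given a continuous path $(x_t)$ in a compact box $D$, the pair $(u_t,\theta(t))\in\mathcal C^2(D)\times[0,\infty)$ solves the differential equation
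\[
\theta'=\frac{u_t(x_t)}{1+\theta},\qquad\partial_tu_t=k(\cdot,x_t)\,\theta' .
\]
The right-hand side is locally Lipschitz in $(u_t,\theta,x_t)$, and we have $0<\theta'\le\Kb$ and $u_t\ge\rho_0>0$. By Gronwall's lemma, on bounded time intervals the drift of $X$ is a bounded Lipschitz functional of such a path, for the uniform norm. Picard iteration then gives a unique strong solution of~\eqref{eq:ABP}, up to the time when it leaves every compact set.

\subsection{Confinement}

Let $\ee(x)=\nabla\jb{x}=\hat x/\jb{x}$. Then $|\ee|\le1$ and $0\le\dive\ee\le d$. By It\^o's formula,
\begin{equation}\label{eq:radial}
d\jb{X_t}=\Phi_t\,dt+\sqrt2\,\ee(X_t)\cdot dW_t,\qquad\Phi_t=\bigl(\dive\ee-\ee\cdot\nabla V-\ee\cdot\nabla\log\rho_t\bigr)(X_t).
\end{equation}
The next proposition is the only step of the proof of Theorem~\ref{th:main} which uses (a) or (b).

\begin{proposition}\label{prop:conf}
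There is an integer $b\ge2$ such that the events
\[
\Omega_j=\Bigl\{X\text{ is defined on }[0,2^j]\text{ and }\sup_{t\le2^j}\jb{X_t}<j^b\Bigr\}
\]
satisfy $\sum_j\PP(\Omega_j^c)<\infty$. In particular, almost surely, $\Omega_j$ holds for all large $j$ and the solution is global.
\end{proposition}

\begin{proof}
Fix an integer $b>\max(1,(\gamma+1)/(\alpha-1))$. Let $j$ be large and $T=2^j$. Let $\tau_1$ be the first time at which $\jb{X_t}=j^b$. Let $\tau_2$ be the first time $t$ at which $|W_t-W_r|\ge1/4$ for some $r\in[(t-1/T)^+,t]$. By the Gaussian maximal inequality, $\PP(\tau_2\le T)\le CT^2e^{-cT}$. Set $\tau=\min(T,\tau_1,\tau_2)$. We claim that, for some $\alpha'\in[0,\alpha-1)$,
\begin{equation}\label{eq:outward}
-\ee(X_t)\cdot\nabla\log\rho_t(X_t)\le C\bigl(\jb{X_t}^{\alpha'}+j^{\gamma+1}\bigr),\qquad t<\tau .
\end{equation}
In case (a), this follows from~\eqref{eq:grad2}, with $\alpha'=\gamma\kappa$.

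Consider case (b). Write $K(z,\zeta)=g(z-\zeta)$ with $g(z)=g(0)e^{-z^2/2\epsilon^2}$, and regard $u_t$ and $\rho_t$ as functions of $x_1$. Then $u_t=g*\nu_t$, where $\nu_t$ is the image of $(1+\theta(t))\mb_t$ by $\xi$. Fix $t<\tau$ and let $z=X^1_t$ be the first coordinate of $X_t$. If $|z|\le|X^1_0|+2$, then $\rho_t(z)\ge c/T$, and the first inequality in~\eqref{eq:grad2} gives the claim. By symmetry, we may therefore assume that $z>|X_0^1|+2$. Introduce the probability measure $\pi(dy)=g(z-y)\nu_t(dy)/u_t(z)$, so that
\[
-\partial_z\log\rho_t(z)=\epsilon^{-2}\int(z-y)\,\pi(dy).
\]
We show that $\pi$ has little mass far to the left of $z$, by using the last crossing of $[z-2,z-1]$.

Let $t_0$ be the last time before $t$ at which $X^1=z-2$, and let $t_1$ be the first time after $t_0$ at which $X^1=z-1$. Before $\tau$, the drift of $X$ is at most $j^C$, by (H1) and~\eqref{eq:grad2}. Since $j^C/T+\sqrt2/4<1$, we have $t_1-t_0\ge1/T$. For $r\in[t_0,t]$, the measures $\nu_r$ and $\nu_t$ agree on $(-\infty,z-2]$. Using~\eqref{eq:u} and $\theta'(r)=u_r(X_r^1)/(1+\theta(r))$, we get
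\[
u_t(z)\ge\frac1{1+\Kb T}\int_{t_0}^{t_1}\int_{y\le z-2}g(z-X_r^1)\,g(X_r^1-y)\,\nu_t(dy)\,dr .
\]
For $w\in[z-2,z-1]$ and $y\le z-2$,
\[
g(z-w)g(w-y)=g(0)g(z-y)e^{(z-w)(w-y)/\epsilon^2}\ge g(0)g(z-y)e^{(z-y-2)/\epsilon^2}.
\]
Hence $\int_{y\le z-2}e^{(z-y-2)/\epsilon^2}\pi(dy)\le CT^2$. For $y>z-2$ the integrand is at most $1$. Jensen's inequality now gives $\epsilon^{-2}\int(z-y-2)\pi(dy)\le\log(1+CT^2)\le Cj$. Since $0\le z/\jb{X_t}\le1$, this proves~\eqref{eq:outward} with $\alpha'=0$.

In both cases, (H1) and~\eqref{eq:outward} give $\Phi_t+1\le Cj^{\gamma+1}-c\jb{X_t}^{\alpha-1}$ for $t<\tau$. The drift of $\exp\jb{X_t}$ is at most $(\Phi_t+1)\exp\jb{X_t}$, and thus at most $\exp(Cj^{(\gamma+1)/(\alpha-1)})$. By optional stopping,
\[
e^{j^b}\,\PP(\tau=\tau_1)\le e^{\jb{X_0}}+2^j\exp\bigl(Cj^{(\gamma+1)/(\alpha-1)}\bigr).
\]
Since $\Omega_j^c\subset\{\tau=\tau_1\}\cup\{\tau_2\le T\}$, the choice of $b$ makes $\PP(\Omega_j^c)$ summable.
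\end{proof}

For $j\ge2$, set
\[
D_j=[-j^b,j^b]^{d_1}\times\T^{d-d_1},\qquad\mu^j=\mu(\,\cdot\mid D_j).
\]
Assumption (H1) implies $V\ge c\jb{x}^\alpha-C$, and so $\mu(E\setminus D_j)\le C2^{-j}$. By (H1), (H3) and~\eqref{eq:grad2}, there are deterministic integers $2\le N_j\le j^C$ such that, for every trajectory,
\begin{equation}\label{eq:Nj}
|V|+|\nabla V|+|\log u_t|+|\nabla\log u_t|\le N_j\qquad\text{on }D_j,\text{ for }t\le2^j .
\end{equation}
Note that $\nabla\log u_t=\nabla\log\rho_t$.

\subsection{Total adaptation and change of time}

For integers $0\le n<2^j$, let
\[
\omega_{n,j}=\sup_{n\le t\le n+1}\|\log\rho_t-\log\rho_n\|_{\mathcal C^1(D_j)} .
\]
We do not show that each $\omega_{n,j}$ is small, since the bias can change quickly when the process enters a new region. We only bound their sum.

\begin{proposition}\label{prop:adapt}
For every trajectory, $\sum_{n<2^j}\omega_{n,j}\le j^C$. On $\Omega_j$, we have $t\le j^C(1+\theta(t))$ for all $t\le2^j$.
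\end{proposition}

\begin{proof}
All estimates are on $D_j$. Let $\eta=2^{-j}e^{-N_j}$, so that $|\log\eta|\le j^C$ and $\eta/u_n\le2^{-j}$. For $t\in[n,n+1]$, apply~\eqref{eq:grad1} to $\nu=\int_n^t\delta_{X_r}d\theta(r)$, whose mass is at most $\Kb$. This gives $|\nabla(u_t-u_n)|\le j^C(u_t-u_n+\eta)$. In particular, the function
\[
v_n=\frac{u_{n+1}-u_n+\eta}{u_n}
\]
satisfies $|\nabla\log v_n|\le j^C$. Since $u_t$ is nondecreasing in $t$, we also have, for $t\in[n,n+1]$,
\[
0\le\log\frac{u_t}{u_n}\le v_n,\qquad\Bigl|\nabla\log\frac{u_t}{u_n}\Bigr|=\frac{|\nabla(u_t-u_n)-(u_t-u_n)\nabla\log u_n|}{u_t}\le j^Cv_n .
\]
Both quantities are also at most $2N_j$, by~\eqref{eq:Nj}. Therefore
\begin{equation}\label{eq:omega}
\omega_{n,j}\le j^C\max_{D_j}\min(1,v_n)+\log\frac{1+\theta(n+1)}{1+\theta(n)} .
\end{equation}

By the gradient bounds, there is a grid $\mathcal G\subset D_j$ with at most $j^C$ points and the following property. Every $x\in D_j$ is within distance $r_0$ of a point $x'\in\mathcal G$ such that each function $\log v_n$ ($n<2^j$) and $\log u_t$ ($t\le2^j$) differs by at most $1$ between $x$ and $x'$. Using $\min(1,a)\le2\log(1+a)$ for $a\ge0$, we get
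\[
\max_{D_j}\min(1,v_n)\le e\sum_{x'\in\mathcal G}\min(1,v_n(x'))\le e\sum_{x'\in\mathcal G}\Bigl(2^{-j}+2\log\frac{u_{n+1}(x')}{u_n(x')}\Bigr).
\]
Insert this in~\eqref{eq:omega} and sum over $n$. The logarithms telescope, and~\eqref{eq:Nj} gives the first assertion.

On $\Omega_j$, let $r\le t\le2^j$, and let $x'$ be the grid point associated with $X_r$. By~\eqref{eq:diag},
\[
\partial_r\log u_r(x')=\frac{k(x',X_r)}{1+\theta(r)}\,\frac{u_r(X_r)}{u_r(x')}\ge\frac c{1+\theta(t)} .
\]
At the other grid points this derivative is nonnegative. Summing over $\mathcal G$ and integrating in $r$ gives $ct/(1+\theta(t))\le2N_j|\mathcal G|\le j^C$.
\end{proof}

Together with Proposition~\ref{prop:conf} and $\theta'\le\Kb$, this proves the bounds on $\theta$ in Theorem~\ref{th:main}.

\subsection{The Poisson equation}

Let $\mathcal R_j$ be the set of $\rho\in\mathcal C^1(D_j)$ such that $0<\rho\le\Kb$ and $|\nabla\log\rho|\le N_j$. It contains $\rho_t$ for $t\le2^j$. For $\rho\in\mathcal R_j$, set
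\[
\En^j_\rho(h,h')=\int\nabla h\cdot\nabla h'\,\rho^{-1}\,d\mu^j .
\]
The next lemma is the Lyapunov argument for Poincar\'e inequalities~\cite{BBCG}, carried out on a box.

\begin{lemma}\label{lem:poincare}
There are $j_0\ge2$ and $C_*$ such that $\Var_{\mu^j}(h)\le C_*\En^j_\rho(h,h)$ for all $j\ge j_0$, $\rho\in\mathcal R_j$ and $h\in H^1(D_j)$.
\end{lemma}

\begin{proof}
Since $\alpha>1$, we can choose $j_0$ such that $\ee\cdot\nabla V-\dive\ee\ge2-C\mathbf 1_{D_{j_0}}$ on $E$. The field $\ee$ points outwards on $\partial D_j$, so $\int_{D_j}\dive(h^2e^{-V}\ee)\,dx\ge0$. This reads
\[
\int h^2(\ee\cdot\nabla V-\dive\ee)\,d\mu^j\le2\int h\,\ee\cdot\nabla h\,d\mu^j\le\int(h^2+|\nabla h|^2)\,d\mu^j .
\]
Hence $\int h^2d\mu^j\le\int|\nabla h|^2d\mu^j+C\int_{D_{j_0}}h^2d\mu^j$. Subtract from $h$ its mean on $D_{j_0}$, and use the Poincar\'e inequality on this fixed box. We obtain $\Var_{\mu^j}(h)\le C\int|\nabla h|^2d\mu^j\le C\Kb\,\En_\rho^j(h,h)$.
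\end{proof}

To compare the Poisson equations of two biases, we need an estimate which does not involve the ratio $\sup a/\inf a$ of the coefficient $a=e^{-V}/\rho$. The following one is a continuous analogue of the fact that a unit electrical current carries at most one unit through each edge of a network. Its proof applies the truncation method of Boccardo and Gallou\"et~\cite{BG} on small cubes.

\begin{lemma}\label{lem:current}
Let $N\ge2$ be an integer, let $a\in\mathcal C^1(D_j)$ be positive with $|\nabla\log a|\le N$, and let $F$ be a bounded vector field. Suppose that $w\in H^1(D_j)$ satisfies
\[
\int_{D_j}a\,\nabla w\cdot\nabla h\,dx=\int_{D_j}a\,F\cdot\nabla h\,dx\qquad\text{for all }h\in H^1(D_j).
\]
Then its essential oscillation satisfies $\osc w\le C|D_j|N^{d-1}\|F\|_\infty$, where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
Let $f$ be bounded, with $\int f\,dx=0$ and $\int|f|\,dx\le1$. Let $G\in H^1(D_j)$ solve $\int a\nabla G\cdot\nabla h\,dx=\int fh\,dx$ for all $h\in H^1(D_j)$. Then $\int fw\,dx=\int aF\cdot\nabla G\,dx$. The supremum of the left-hand side over such $f$ is $\frac12\osc w$. Divide $D_j$ into $|D_j|N^d$ cubes $Q=x_Q+[0,r]^d$, with $r=1/N$. It is enough to prove that $\int_Qa|\nabla G|\,dx\le Cr$ for each of them.

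On $Q$, we have $e^{-\sqrt d}\le a/a(x_Q)\le e^{\sqrt d}$. Let $G_Q$ be a median of $G$ on $Q$ for the Lebesgue measure. Set
\[
\widetilde G=r^{d-2}a(x_Q)(G-G_Q)\ \text{ on }D_j,\qquad\widehat G(y)=\widetilde G(x_Q+ry)\ \text{ for }y\in[0,1]^d .
\]
For $\ell>0$, the test function $h=\max(-\ell,\min(\widetilde G,\ell))$ gives $r^{d-2}a(x_Q)\int_{\{|\widetilde G|<\ell\}}a|\nabla G|^2dx\le\ell$. Restricting the integral to $Q$ and rescaling, we obtain
\[
\int_{\{|\widehat G|<\ell\}}|\nabla\widehat G|^2dy\le C\ell .
\]
The truncation of $\widehat G$ at the levels $\pm\ell$ has median zero. The Sobolev--Poincar\'e inequality on the unit cube, with an exponent $q=q(d)>2$, therefore gives $|\{|\widehat G|\ge\ell\}|\le C\ell^{-q/2}$. Apply the Cauchy--Schwarz inequality on $\{|\widehat G|<1\}$ and on each set $\{2^i\le|\widehat G|<2^{i+1}\}$:
\[
\int_{[0,1]^d}|\nabla\widehat G|\,dy\le C+C\sum_{i\ge0}2^{i/2}\,2^{-iq/4}\le C .
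\]
The left-hand side equals $r^{-1}a(x_Q)\int_Q|\nabla G|\,dx$, which gives the required bound.
\end{proof}

For $j\ge j_0$, $\rho\in\mathcal R_j$ and a bounded Borel function $f$ on $D_j$, let $\psi=\Psi_j(\rho,f)$ be the unique element of $H^1(D_j)$ such that $\mu^j(\psi)=0$ and
\begin{equation}\label{eq:weak}
\En_\rho^j(\psi,h)=\mu^j\bigl((f-\mu^j(f))h\bigr)\qquad\text{for all }h\in H^1(D_j).
\end{equation}
It exists by the Lax--Milgram theorem, and it is linear in $f$.

\begin{proposition}\label{prop:poisson}
The function $\psi=\Psi_j(\rho,f)$ belongs to $W^{2,q}(D_j)$ for all $q<\infty$, and
\begin{equation}\label{eq:poisson}
\Delta\psi-\nabla(V+\log\rho)\cdot\nabla\psi=-\rho\,\bigl(f-\mu^j(f)\bigr)\qquad\text{almost everywhere}.
\end{equation}
Moreover, uniformly in $\rho,\rho'\in\mathcal R_j$ and in $f$,
\begin{align}
\|\Psi_j(\rho,f)\|_{\mathcal C^1(D_j)}&\le j^C\|f\|_\infty,\label{eq:P1}\\
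\|\Psi_j(\rho',f)-\Psi_j(\rho,f)\|_\infty&\le j^C\|f\|_\infty\|\log\rho'-\log\rho\|_\infty .\label{eq:P2}
\end{align}
\end{proposition}

\begin{proof}
We may assume that $\|f\|_\infty=1$. Reflect $\psi$, $V$, $\rho$ and $f$ evenly across the faces of $D_j$, to obtain functions on the torus $(\R/4j^b\Z)^{d_1}\times\T^{d-d_1}$. There $V+\log\rho$ is $2N_j$-Lipschitz, and~\eqref{eq:weak} shows that~\eqref{eq:poisson} holds in the sense of distributions. Iterating the $L^q$ regularity of the Laplacian and the Sobolev embedding gives $\psi\in W^{2,q}$ for all $q<\infty$. In particular $\psi\in\mathcal C^1$.

To prove~\eqref{eq:P1}, we may add a constant to $\psi$ so that $0$ is a median of $\psi$ under $\mu^j$. The heat semigroup of a flat torus satisfies $\|\nabla e^{s\Delta}h\|_\infty\le C(d)s^{-1/2}\|h\|_\infty$. From $\psi=e^{s\Delta}\psi-\int_0^se^{r\Delta}\Delta\psi\,dr$ and~\eqref{eq:poisson}, we get
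\[
\|\nabla\psi\|_\infty\le Cs^{-1/2}\|\psi\|_\infty+Cs^{1/2}\bigl(N_j\|\nabla\psi\|_\infty+1\bigr).
\]
Taking $s^{1/2}=c/N_j$ with $c$ small yields
\begin{equation}\label{eq:interp}
\|\nabla\psi\|_\infty\le CN_j(\|\psi\|_\infty+1).
\end{equation}
Next, let $s\ge0$, $\ell=8C_*$ and $h=\min((\psi-s)^+,\ell)$. Since $\mu^j(h\ne0)\le1/2$, we have $\mu^j(h^2)\le2\Var_{\mu^j}(h)$. By Lemma~\ref{lem:poincare} and~\eqref{eq:weak},
\[
\ell^2\mu^j(\psi>s+\ell)\le2C_*\En_\rho^j(h,h)=2C_*\En_\rho^j(\psi,h)\le4C_*\ell\,\mu^j(\psi>s).
\]
Thus $\mu^j(\psi>s+\ell)\le\frac12\mu^j(\psi>s)$. The same holds for $-\psi$, and so $\mu^j(|\psi|>s)\le Ce^{-cs}$. Let $S=\|\psi\|_\infty$. If $S\ge1$, then by~\eqref{eq:interp} we have $|\psi|>S/2$ on a subset of $D_j$ of Lebesgue measure at least $cN_j^{-d}$. Since $V\le N_j$ on $D_j$, it follows that $cN_j^{-d}e^{-N_j}\le Ce^{-cS}$. Hence $S\le CN_j$, and~\eqref{eq:interp} gives~\eqref{eq:P1}.

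If $\|\log\rho'-\log\rho\|_\infty\ge1$, then~\eqref{eq:P2} follows from~\eqref{eq:P1}. Otherwise, subtract the two weak formulations. The function $w=\Psi_j(\rho',f)-\Psi_j(\rho,f)$ satisfies the hypothesis of Lemma~\ref{lem:current} with
\[
a=e^{-V}/\rho',\qquad N=2N_j,\qquad F=(\rho'/\rho-1)\nabla\Psi_j(\rho,f).
\]
By~\eqref{eq:P1}, $\|F\|_\infty\le j^C\|\log\rho'-\log\rho\|_\infty$. Since $\mu^j(w)=0$, we have $\|w\|_\infty\le\osc w$, and~\eqref{eq:P2} follows.
\end{proof}

\subsection{Martingale approximation and consistency}

Let $t_*=2^{j_0-1}$. To an integer $n\ge t_*$ we associate the index $j$ such that $2^{j-1}\le n<2^j$. In an integral with respect to $r$, the letter $n$ stands for $\lfloor r\rfloor$. The notation $\Ot(a(t))$ denotes a process which is almost surely $O(a(t)(\log t)^C)$ as $t\to\infty$.

Consider a sequence $(f_n)_{n\ge t_*}$, where $f_n$ is an $\mathcal F_n$-measurable bounded function on $D_j$. Call it \emph{slow} if, for every trajectory and every $j\ge j_0$,
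\[
\max_{2^{j-1}\le n<2^j}\|f_n\|_\infty+\sum_{2^{j-1}\le n<2^j-1}\|f_{n+1}-f_n\|_\infty\le j^C .
\]
Products of slow sequences are slow. Functions on $D_j$, and their derivatives, are set to zero outside $D_j$. Let $\Lg_n=\Delta-\nabla(V+\log\rho_n)\cdot\nabla$.

We use the It\^o--Krylov formula~\cite[Section~2.10]{Krylov}. It states that It\^o's formula holds for a function in $W^{2,q}$, $q>d$, of an It\^o process with bounded drift and constant non-degenerate diffusion matrix, up to the exit time from a bounded domain. Any Borel versions of the second derivatives may be used.

\begin{lemma}\label{lem:ito}
Let $(h_n)$ be slow, with $h_n\in W^{2,q}(D_j)$ for all $q<\infty$ and $\|\nabla h_n\|_\infty+\|\Lg_nh_n\|_\infty\le j^C$. Set $M^h_t=\sqrt2\int_{t_*}^t\nabla h_n(X_r)\cdot dW_r$. Then
\[
\int_{t_*}^t\Lg_nh_n(X_r)\,dr=-M_t^h+\Ot(1),\qquad M_t^h=\Ot(\sqrt t).
\]
\end{lemma}

\begin{proof}
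Apply the It\^o--Krylov formula on $[n,n+1]$, conditionally on $\mathcal F_n$. On $\Omega_j$, it gives
\[
dh_n(X_r)=\Lg_nh_n(X_r)\,dr-\bigl(\nabla(\log\rho_r-\log\rho_n)\cdot\nabla h_n\bigr)(X_r)\,dr+dM_r^h .
\]
Integrate from $2^{j-1}$ to any $t\in[2^{j-1},2^j]$. The left-hand sides add up to at most $j^C$ in absolute value, because $(h_n)$ is slow. The middle terms add up to at most $j^C\sum_n\omega_{n,j}\le j^C$, by Proposition~\ref{prop:adapt}. Almost surely, only finitely many $\Omega_j$ fail, and the corresponding blocks contribute a finite amount. Summing over $j$ proves the first assertion.

The quadratic variation $[M^h]_t$ is $\Ot(t)$. The second assertion follows from the Dambis--Dubins--Schwarz theorem and the law of the iterated logarithm for Brownian motion.
\end{proof}

Let $(f_n)$ be slow, and let $h_n=\Psi_j(\rho_n,f_n)$. By Proposition~\ref{prop:poisson}, within each dyadic block,
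\[
\|h_n\|_{\mathcal C^1(D_j)}\le j^C,\qquad\|h_{n+1}-h_n\|_\infty\le j^C\bigl(\|f_{n+1}-f_n\|_\infty+\omega_{n,j}\bigr).
\]
So $(h_n)$ is slow, and Lemma~\ref{lem:ito} applies, with $\Lg_nh_n=-\rho_n(f_n-\mu^j(f_n))$. For $r\in[n,n+1]$ we have $|\rho_r-\rho_n|\le\Kb\omega_{n,j}$ on $D_j$. In the integral of a slow sequence, we may therefore replace $\rho_n(X_r)dr$ by $d\theta(r)=\rho_r(X_r)dr$, at a cost $\Ot(1)$. We obtain
\begin{equation}\label{eq:ergodic}
\int_{t_*}^t\bigl(f_n(X_r)-\mu^j(f_n)\bigr)\,d\theta(r)=M_t^h+\Ot(1)=\Ot(\sqrt t).
\end{equation}

Now fix a bounded Borel function $\ph$. Let $\psi_n=\Psi_j(\rho_n,\ph)$ and $M=M^\psi$. Since $|\mu^j(\ph)-\mu(\ph)|\le C2^{-j}$ and $\theta(2^j)\le\Kb2^j$, equation~\eqref{eq:ergodic} with $f_n=\ph$ gives
\begin{equation}\label{eq:approx}
(1+\theta(t))\bigl(\mb_t(\ph)-\mu(\ph)\bigr)=M_t+\Ot(1).
\end{equation}
By the lower bound on $\theta$, it follows that $\mb_t(\ph)-\mu(\ph)=\Ot(t^{-1/2})$. Applying this to a countable convergence-determining family of bounded continuous functions proves that $\mb_t\to\mu$ almost surely.

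Let $\rho_\infty=\int k(\cdot,y)\mu(dy)$, which is positive by~\eqref{eq:diag}. The functions $k(x,y)$ and $\nabla_xk(x,y)$ are bounded and continuous, and they are locally Lipschitz in $x$, uniformly in $y$. Hence, almost surely,
\begin{equation}\label{eq:rhoconv}
\rho_t\to\rho_\infty\quad\text{in }\mathcal C^1\text{ on compact sets}.
\end{equation}

\subsection{Asymptotic variance and end of the proof}

It remains to identify the quadratic variation of $M$.

\begin{lemma}\label{lem:variance}
The number $\Lambda=\mu(1/\rho_\infty)$ is finite. Moreover $\sigma(\ph)<\infty$, and $\sigma_n^2:=2\En_{\rho_n}^j(\psi_n,\psi_n)$ converges almost surely to $\sigma^2(\ph)$.
\end{lemma}

\begin{proof}
For $|\hat x|$ large, let $x'=x-\frac{r_0}2\hat x/|\hat x|$. By (H1), $V(x')\le V(x)-c\jb{x}^{\alpha-1}$, and $V\le V(x')+C$ on the ball of radius $\jb{x}^{-p}$ around $x'$. By~\eqref{eq:diag},
\[
e^{-V(x)}/\rho_\infty(x)\le C\jb{x}^{pd}\exp\bigl(-c\jb{x}^{\alpha-1}\bigr).
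\]
This is integrable, so $\Lambda<\infty$.

Let $J(h)=2\mu((\ph-\mu(\ph))h)-\mu(|\nabla h|^2/\rho_\infty)$, so that $\sigma^2(\ph)=2\sup_{\mathcal C_c^\infty}J$. By~\eqref{eq:weak},
\[
\tfrac12\sigma_n^2=\max_{h\in H^1(D_j)}\Bigl\{2\mu^j\bigl((\ph-\mu^j(\ph))h\bigr)-\En^j_{\rho_n}(h,h)\Bigr\},
\]
and the maximum is attained at $\psi_n$. We work on the event where~\eqref{eq:rhoconv} holds. Testing with a fixed $h\in\mathcal C_c^\infty(E)$ gives $\liminf\sigma_n^2\ge\sigma^2(\ph)$.

For the converse, note that $\En^j_{\rho_n}(\psi_n,\psi_n)=\mu^j(\ph\psi_n)$. By Lemma~\ref{lem:poincare}, both $\sigma_n^2$ and $\mu^j(\psi_n^2)$ are therefore bounded. In particular $\sigma(\ph)<\infty$. Take a subsequence which realizes $\limsup\sigma_n^2$, and along which $\psi_n$ converges to some $\psi$, weakly in $L^2(\mu)$ and weakly in $H^1$ of every box. By~\eqref{eq:rhoconv} and weak lower semicontinuity on each box, $\mu(|\nabla\psi|^2/\rho_\infty)$ is finite and $\limsup\sigma_n^2\le2J(\psi)$.

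It remains to check that $J(\psi)\le\sup_{\mathcal C_c^\infty}J$. By truncation and dominated convergence, we may assume that $\psi$ is bounded. Let $\chi_R(x)=\chi(\hat x/R)$, where $\chi$ is a smooth compactly supported cutoff equal to $1$ near $0$. Then $\mu(\psi^2|\nabla\chi_R|^2/\rho_\infty)\le C\Lambda\|\psi\|_\infty^2R^{-2}$, so $J(\chi_R\psi)\to J(\psi)$ as $R\to\infty$. Mollifying $\chi_R\psi$ completes the proof.
\end{proof}

The sequences $(\psi_n^2)$ and $f_n=2\psi_n(\ph-\mu^j(\ph))$ are slow. By~\eqref{eq:poisson} and~\eqref{eq:weak},
\[
\Lg_n(\psi_n^2)=2|\nabla\psi_n|^2-\rho_nf_n,\qquad\mu^j(f_n)=\sigma_n^2 .
\]
Apply Lemma~\ref{lem:ito} to $(\psi_n^2)$, and then~\eqref{eq:ergodic} to $(f_n)$:
\[
[M]_t=\int_{t_*}^t2|\nabla\psi_n(X_r)|^2dr=\int_{t_*}^tf_n(X_r)\,d\theta(r)+\Ot(\sqrt t)=\int_{t_*}^t\sigma_n^2\,d\theta(r)+\Ot(\sqrt t).
\]
By Lemma~\ref{lem:variance} and the lower bound on $\theta$,
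\begin{equation}\label{eq:QV}
[M]_t/\theta(t)\to\sigma^2(\ph)\qquad\text{almost surely}.
\end{equation}

If $\sigma(\ph)=0$, then $\ph$ is almost everywhere constant and $M=0$, so~\eqref{eq:LIL} and~\eqref{eq:CLT} follow from~\eqref{eq:approx}. Otherwise $[M]$ is continuous and tends to infinity, and $M_t=B_{[M]_t}$ for a Brownian motion $B$. Then~\eqref{eq:LIL} follows from~\eqref{eq:approx}, \eqref{eq:QV} and the law of the iterated logarithm for $B$. Moreover $[M]_{\theta^{-1}(s)}/s\to\sigma^2(\ph)$. By Brownian scaling and continuity, $(M_{\theta^{-1}(s)}-B_{\sigma^2(\ph)s})/\sqrt s\to0$ in probability. This gives~\eqref{eq:CLT}, and Theorem~\ref{th:main} is proved.\qed

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The first two assertions are~\eqref{eq:rhoconv} and Lemma~\ref{lem:variance}. Since $\mb_t\to\mu$, $\theta(t)\to\infty$ and~\eqref{eq:rhoconv} holds, we have almost surely, for every continuous compactly supported $\chi$,
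\begin{equation}\label{eq:hist}
\frac1{\theta(t)}\int_0^t\chi(X_r)\,dr=\frac1{\theta(t)}\int_0^t\frac{\chi(X_r)}{\rho_r(X_r)}\,d\theta(r)\to\mu(\chi/\rho_\infty).
\end{equation}
If $E$ is compact, the choice $\chi=1$ gives $t/\theta(t)\to\Lambda$. In general, letting $\chi$ increase to $1$ gives $\liminf t/\theta(t)\ge\Lambda$.

Assume now (a) and~\eqref{eq:tail}. For large $t$ we have $\mb_t(U)\ge\mu(U)/2$, hence $|\log\rho_t(x)|\le C\jb{x}^\kappa$. By~\eqref{eq:grad2} and (a), the drift in~\eqref{eq:radial} then satisfies $\Phi_t\le C-c\jb{X_t}^{\alpha-1}$. The martingale in~\eqref{eq:radial} is almost surely $o(t)$, and $\jb{X_t}\ge0$. Therefore $\limsup t^{-1}\int_0^t\jb{X_r}^{\alpha-1}dr\le C$. For each $\eta\in(0,1)$, there is thus a continuous compactly supported $\chi$, with $0\le\chi\le1$, such that $\int_0^t\chi(X_r)dr\ge(1-\eta)t$ for large $t$. By~\eqref{eq:hist}, $\limsup t/\theta(t)\le\Lambda/(1-\eta)$.

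So $t/\theta(t)\to\Lambda$ in both cases, and $[M]_t/t\to\sigma^2(\ph)/\Lambda$ by~\eqref{eq:QV}. The central limit theorem follows from~\eqref{eq:approx} as above.
\end{proof}

\section{Proof of Theorem~\ref{th:fail}}\label{sec:fail}

We again take $\beta=1$ and use the notation of Section~\ref{sec:apriori}, with $u_t$ regarded as a function of $x_1$. By~\eqref{eq:grad2} and $\gamma\kappa\le1$, the drift grows at most linearly in $x$ on bounded time intervals. The solution is therefore global.

Let $L=\|\partial_1V\|_\infty<\lambda$ and $\Gamma=\int e^{\lambda|z|}g(z)\,dz$. The identities
\[
\int e^{\pm\lambda z}\rho_0(z)\,dz=\int e^{\pm\lambda z}g(z)\,dz\int e^{\pm\lambda x_1}\,\mb_0(dx)
\]
show that $\Gamma<\infty$. Define
\[
H_t(z)=\int_z^\infty e^{\lambda y}u_t(y)\,dy+\int_{-\infty}^ze^{-\lambda y}u_t(y)\,dy .
\]
This is a weighted scale function of the current bias; time-dependent scale functions are used for other reinforced diffusions in~\cite{LST}. By~\eqref{eq:u}, $H$ is finite, nonnegative, adapted, of class $\mathcal C^1$ in $t$ and $\mathcal C^2$ in $z$. Since $\partial_zH_t=-2u_t\sinh(\lambda z)$, the derivative of the bias cancels in the generator:
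\begin{align*}
\partial_z^2H_t-(\partial_1V+\partial_z\log u_t)\,\partial_zH_t&=-2u_t\bigl(\lambda\cosh(\lambda z)-\partial_1V\sinh(\lambda z)\bigr)\\
&\le-2(\lambda-L)\,u_t\cosh(\lambda z).
\end{align*}
At the point $z=X_t^1$, the time derivative satisfies
\[
\partial_tH_t(z)=\frac{u_t(z)}{1+\theta(t)}\Bigl(e^{\lambda z}\!\int_0^\infty\! e^{\lambda y}g(y)\,dy+e^{-\lambda z}\!\int_{-\infty}^0\!e^{-\lambda y}g(y)\,dy\Bigr)\le\frac{2\Gamma\,u_t(z)\cosh(\lambda z)}{1+\theta(t)} .
\]
Let $\tau$ be the first time at which $1+\theta(t)\ge2\Gamma/(\lambda-L)$. On $\{\tau=\infty\}$, the function $\theta$ is bounded. On $\{\tau<\infty\}$, It\^o's formula and the two estimates above show that
\[
H_t(X_t^1)+(\lambda-L)\int_\tau^tu_r(X_r^1)\,dr,\qquad t\ge\tau,
\]
is a nonnegative continuous local supermartingale. It is thus almost surely bounded. Since $\theta'(r)\le u_r(X_r^1)$, we conclude that $\theta(\infty)<\infty$ almost surely.

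It follows that $\mb_t$ converges in total variation to
\[
\mb_\infty=\frac{\mb_0+\int_0^\infty\delta_{X_r}\,d\theta(r)}{1+\theta(\infty)} .
\]
This measure gives positive mass to the range $\{X_r:r\ge0\}$. Up to a fixed time and the exit from a compact set, the drift of $X$ is bounded. By Girsanov's theorem, the law of the stopped process is then absolutely continuous with respect to that of $X_0+\sqrt2\,W$, stopped in the same way. Since $d\ge2$, the range of $X$ almost surely has zero Lebesgue measure. Hence $\mb_\infty\ne\mu$.\qed

\end{document}
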